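# Signed Overlap Distributions of the Eggbox Ising Model: Universality and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which Parisi overlap distributions $P(q)$ the Eggbox Ising model can have in the thermodynamic limit when its patterns are chosen freely. At zero temperature it attains every distribution that any Ising system attains, including all distributions on $[0,1]$ and all symmetric ones. Allowing an arbitrarily small weight on negative overlaps makes the attainable set universal. Every effectively closed subset of a unit cube is a linear image of the attainable distributions that have a suitable finite support and obey finitely many rational linear equations. Moreover, no algorithm decides whether a rational distribution on a certain fixed finite set is exactly attainable. Both results hold for the linear potential at any fixed finite temperature, and for the class of all Ising systems. The undecidability persists for spherical spins and under disorder averaging.

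## 1. Introduction

The organization of the states of a glassy system is commonly summarized by the distribution $P(q)$ of the overlap between two replicas [1]. Usually a Hamiltonian is given and $P(q)$ is sought. The Eggbox Ising model of Shen, Xu and Nussinov [2] reverses this order. Its energy minima are placed by hand, and its authors propose it as a way of building a system with any prescribed $P(q)$. Their resampling procedure gives nonnegative limiting overlaps, but the model itself also admits anticorrelated patterns. Some prescriptions are then impossible, since the mean overlap is a sum of squares. Which distributions on $[-1,1]$ can be prescribed?

We show that the proposal of Ref. [2] is correct at zero temperature for distributions on $[0,1]$, and that there is no decidable criterion once negative overlaps are allowed. A single anticorrelated state of small weight lets $P(q)$ label all the other states. The labels force those states into an infinite lattice, and the lattice carries a computation. The prescribed overlaps are geometrically consistent exactly when this computation never halts.

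We first describe the model and state the results. We then pass from trees to general patterns, introduce the labels and the computation, and prove that every realization must contain them. We end with some consequences and with the relation to earlier work.

## 2. Model Description

Given patterns $\xi^1,\dots,\xi^M\in\{\pm1\}^N$, we use the basic Eggbox energy, with linear potential and degenerate minima,
$$E(\sigma)=\min_\alpha d(\sigma,\xi^\alpha),\tag{1}$$
where $d$ is the Hamming distance. The Gibbs measure is proportional to $e^{-\beta E}$, with $0<\beta\le\infty$. At $\beta=\infty$ it is uniform on the patterns.

For a probability measure $G$ on $\{\pm1\}^N$, let $P_G$ be the law of $q=\sigma\cdot\sigma'/N$ for two independent samples. For a probability measure $\nu$ on the unit ball of $\ell^2$, let $P_\nu$ be the law of the inner product of two independent samples. We compare three weakly closed sets of distributions on $[-1,1]$:

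- $\mathcal E_\beta$ consists of the limits of $P_G$, as $N\to\infty$, for Gibbs measures of (1). The patterns and their number may depend on $N$ arbitrarily.
- $\mathcal I$ is the closure of the set of all $P_G$, for all $N$ and all $G$.
- $\mathcal H$ is the closed convex hull of all $P_\nu$. It contains every limiting disorder-averaged overlap distribution of an Ising or spherical model.

Clearly $\mathcal E_\beta\subseteq\mathcal I\subseteq\mathcal H$.

A *slice* is the set of probability distributions on a finite set $S\subset\mathbb Q\cap[-1,1]$ that satisfy finitely many rational linear equations. A set $K\subset\mathbb R^D$ is *effectively closed* if an algorithm can list rational open balls whose union is its complement. The Cantor set and the Mandelbrot set are examples.

**Theorem 1 (universality).** *Fix $\beta\in(0,\infty]$ and $\eta>0$. For every effectively closed $K\subseteq[0,1]^D$ there are a slice $\mathcal A$, whose members all satisfy $P(q<0)\le\eta$, and a rational linear map $\pi$ such that*
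$$\pi(\mathcal A\cap\mathcal E_\beta)=\pi(\mathcal A\cap\mathcal I)=K,\qquad \pi(\mathcal A\cap\mathcal H)=\operatorname{conv}K .$$
*Conversely, $\pi(\mathcal A\cap\mathcal I)$ is effectively closed for every slice $\mathcal A$ and every rational linear map $\pi$.*

**Theorem 2 (undecidability).** *Fix $\beta\in(0,\infty]$ and $\eta>0$. There are a finite set $S\subset\mathbb Q\cap[-1,1]$ and a computable sequence of rational distributions $P_n$ on $S$, with $P_n(q<0)\le\eta$, such that $P_n\in\mathcal E_\beta$ if the $n$th Turing machine runs forever, and $P_n\notin\mathcal H$ if it halts.*

*Hence membership of rational distributions on $S$ is undecidable for every set between $\mathcal E_\beta$ and $\mathcal H$. For $\mathcal I$ the problem is $\Pi^0_1$-complete, that is, equivalent to non-halting.*

## 3. From Trees to General Patterns

### 3.1 Prescribed magnetization profiles

Although all valleys of (1) have the same depth, a state of any weight can be imitated by a group of correlated patterns. Put $b=\tanh(\beta/2)$.

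**Lemma 1.** *Let $(\mu_x)$ be countably many random variables on one probability space, with $|\mu_x|\le b$, and let $(w_x)$ be probability weights. Then $\sum_{x,x'}w_xw_{x'}\,\delta_{\mathbb E\mu_x\mu_{x'}}\in\mathcal E_\beta$.*

*Proof.* Since $\mathcal E_\beta$ is closed, we may assume $|\mu_x|\le b'<b$. Fix $M$ and indices $x_1,\dots,x_M$. Independently at each site $i$, draw a copy of $(\mu_x)$, and then draw conditionally independent signs $\xi_i^\alpha$ with means $\mu_{x_\alpha}/b$. Almost surely, for $\alpha\ne\alpha'$,
$$\xi^\alpha\cdot\xi^{\alpha'}/N\longrightarrow \mathbb E\mu_{x_\alpha}\mu_{x_{\alpha'}}/b^2<1 .$$
Fix such a sequence of patterns. Their mutual distances grow linearly in $N$.

Let $G_\alpha$ be the product measure with mean $b\xi^\alpha$. The Gibbs measure is proportional to $\max_\alpha G_\alpha$. By the law of large numbers, a sample from $G_\alpha$ has $\xi^\alpha$ as its unique nearest pattern with probability $1-o(1)$. So the nonnegative measure $\sum_\alpha G_\alpha-\max_\alpha G_\alpha$ has mass $o(1)$, and the Gibbs measure is within $o(1)$ of $M^{-1}\sum_\alpha G_\alpha$ in total variation.

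For $\alpha\ne\alpha'$, the overlap of samples from $G_\alpha$ and $G_{\alpha'}$ converges to $\mathbb E\mu_{x_\alpha}\mu_{x_{\alpha'}}$. The terms $\alpha=\alpha'$ have total weight $1/M$. Now let $M\to\infty$, with the frequency of each index $x$ tending to $w_x$. ∎

Taking $b=1$, $w_\sigma=G(\sigma)$ and $\mu_\sigma=\sigma_i$ for a uniformly random site $i$ gives
$$\mathcal E_\infty=\mathcal I.\tag{2}$$

### 3.2 Nonnegative and symmetric distributions

Let $P=\sum_{j=0}^r a_j\delta_{q_j}$ with $0\le q_0<\dots<q_r\le1$ and $a_j>0$, and set $q_{-1}=0$. The following procedure combines the resampling of Ref. [2] with the weighted trees of Ref. [3].

1. Take the index $x=(x_1,\dots,x_r)$ to have independent, finitely valued coordinates. Choose their laws so that two copies of $x_j$ agree with probability $(a_j+\dots+a_r)/(a_{j-1}+\dots+a_r)$.
2. Attach an independent fair sign to every prefix $(x_1,\dots,x_j)$, including the empty one.
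3. With probability $q_j-q_{j-1}$, let every $\mu_x$ be the sign of its prefix of length $j$. With the remaining probability, let every $\mu_x$ vanish.

Two indices have longest common prefix of length $j$ with probability $a_j$, and then $\mathbb E\mu_x\mu_{x'}=q_j$. By Lemma 1 and closedness, $\mathcal E_\infty$ contains every distribution on $[0,1]$. Replacing each $\mu_x$ by the two equally weighted profiles $\pm\mu_x$ gives every symmetric distribution on $[-1,1]$.

### 3.3 Approximate design

Let $W$ be the Wasserstein distance, which is the $L^1$ distance between distribution functions. Let $\mathcal I_M\subset\mathcal I$ be the finite set of laws $P_G$ for which $G$ is the empirical measure of a list of $M$ configurations of $M$ spins. Then
$$P\in\mathcal I\iff W(P,\mathcal I_M)\le5/\sqrt M\ \text{ for every perfect square }M\ge1.\tag{3}$$

Only the forward implication needs proof, and it suffices to treat $P=P_G$. Draw $M$ samples from $G$. At each point, the distribution function of their $M^2$ overlaps has bias at most $1/M$. Changing one sample changes it by at most $2/M$, so its variance is at most $1/M$ by the Efron–Stein inequality. The expected error in $W$ is therefore at most $4/\sqrt M$. Keeping only $M$ independently sampled sites adds at most $1/\sqrt M$. This proves (3).

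By (3), non-membership of a rational distribution in $\mathcal I$ always has a finite certificate, so membership is a $\Pi^0_1$ property. For a slice $\mathcal A$, the sets
$$\pi\{P\in\mathcal A: W(P,\mathcal I_M)\le5/\sqrt M\}$$
are computable finite unions of rational polytopes. By compactness their intersection is $\pi(\mathcal A\cap\mathcal I)$. This proves the converse part of Theorem 1.

## 4. Labels from One Anticorrelated State

### 4.1 Pure states

We use the Dovbysh–Sudakov theorem [4] in the following form. Let $(R_{ll'})_{l,l'\ge1}$ be a random positive semidefinite array with unit diagonal, whose law is invariant under finite permutations of the indices. Then its off-diagonal entries are jointly distributed as the inner products of independent samples from a random probability measure $\nu$ on the unit ball of $\ell^2$.

**Lemma 2.** *If $P\in\mathcal H$ is supported on a finite set $S$, then $P=\mathbb EP_\nu$ for a random $\nu$. Almost surely, $\nu$ is purely atomic and all inner products of its atoms, including squared norms, lie in $S$. If $P\in\mathcal I$, we may take $P_\nu=P$ almost surely.*

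*Proof.* Approximate $P$ by finite mixtures of laws of the form $P_\nu$. For each mixture, pick a component, form the Gram array of infinitely many samples, and raise its diagonal to 1. Apply the theorem to a subsequential limit of these arrays.

Almost surely $P_\nu(S)=1$. By continuity, all inner products of points in the support of $\nu$ lie in $S$. Only finitely many distances occur, so the support is discrete and each of its points is an atom.

If $P\in\mathcal I$, no mixing is needed, and $R_{12}$ and $R_{34}$ are independent, also in the limit. Thus $\mathbb E[P_\nu(\{q\})^2]=P(\{q\})^2$ for each $q\in S$, so $P_\nu=P$. ∎

### 4.2 The encoding

Fix a finite set of *types* $T=\{1,\dots,|T|\}$ and a finite set $\Lambda\subset\mathbb Q\cap[-2,2]$. A *labelled family* $Y$ is a countable set of distinct pairs $y=(\tau_y,z_y)$, with positive weights $w_y$ summing to 1. Here $\tau_y\in T$, and the $z_y$ are Hilbert space vectors whose inner products lie in $\Lambda$. Its *table* $Q_Y$ is the law of $(\tau_y,\tau_{y'},\langle z_y,z_{y'}\rangle)$ for two independent samples.

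We compress a table into a single overlap distribution. Choose rational parameters
$$0<\theta<b^2,\qquad 0<\kappa\le\min(1/5,\eta/2),\qquad 0.901\ge\lambda_1>\dots>\lambda_{|T|}\ge0.9 .$$
Choose the $\lambda_s$ generically, so that the products $\lambda_s\lambda_{s'}$ of different unordered pairs differ by at least some $\Delta\in(0,10^{-3}]$. Let $\varepsilon\le\Delta/4$ be a positive rational.

Let $Q$ be a distribution on $T\times T\times\Lambda$, symmetric in the two types, with type marginal $m_s$. Define
$$\mathcal P[Q]=\kappa^2\delta_\theta+2\kappa(1-\kappa)\sum_sm_s\,\delta_{-\theta\lambda_s}+(1-\kappa)^2\sum_{s,s',g}Q(s,s',g)\,\delta_{\theta(\lambda_s\lambda_{s'}+\varepsilon^2g)}.\tag{4}$$
This map is affine, and each entry of $Q$ can be read from one atom of $\mathcal P[Q]$. The weight on negative overlaps is $2\kappa(1-\kappa)\le\eta$.

**Lemma 3.** *Suppose $\mathcal P[Q]=\mathbb EP_\nu$ as in Lemma 2. Then almost surely $P_\nu=\mathcal P[Q_Y]$ for a labelled family $Y$, and $\mathbb EQ_Y=Q$.*

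*Proof.* Divide all vectors by $\sqrt\theta$. The possible inner products are then $1$, the set $S_-=\{-\lambda_s\}$, and a set $S_+\subset[0.809,0.813]$. Call an atom *long* if its squared norm is 1. Otherwise its squared norm lies in $S_+$, and we call it *short*.

Every angle between atoms is below $45^\circ$ or above $135^\circ$. Hence the atoms split into at most two *sides*, with positive inner products within a side and negative ones across. Put $\rho=\kappa/(1-\kappa)\le1/4$ and
$$\Phi=P_\nu(\{1\})-\rho P_\nu(S_-)+\rho^2P_\nu(S_+).$$
By (4), $\mathbb E\Phi=\kappa^2-2\kappa^2+\kappa^2=0$. There are three cases.

1. There is only one side. Then $\Phi>0$.
2. There are two sides, and one is a single long atom of weight $a$. Then
$$\Phi=\bigl(a-\rho(1-a)\bigr)^2+(1-\rho^2)\sum_{\text{other long }h}\nu(\{h\})^2 .$$
3. There are two sides, and each contains a short atom or two atoms. Each then has in its convex hull a vector of squared norm at most $(1+0.813)/2<0.907$. If one side contained a short atom or three atoms, its bound would improve to $(1+2\cdot0.813)/3<0.876$. The two vectors have inner product at most $-0.9$, and $0.907\cdot0.876<0.81$, so this would violate Cauchy–Schwarz. Thus there are exactly four atoms, all long, and $\Phi\ge1/4-\rho/2>0$.

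So $\Phi=0$ almost surely. One side is then a single unit vector $-u$ of weight $\kappa$, and all other atoms are short. Each of them has a unique form
$$h_y=\lambda_{\tau_y}u+\varepsilon z_y,\qquad z_y\perp u .$$
Give it the weight $w_y=\nu(\{h_y\})/(1-\kappa)$. By the negative part of (4), the total weight of type $s$ has expectation $m_s$.

Each inner product $\langle h_y,h_{y'}\rangle$ lies in exactly one of the sets $\lambda_s\lambda_{s'}+\varepsilon^2\Lambda$. Call the multiset $\{s,s'\}$ the *apparent types* of the pair, and call $\{\tau_y,\tau_{y'}\}$ its *true types*. Averaged over pairs and over $\nu$, the multiplicity of $s$ is $2m_s$ in both.

We show by induction on $s$ that, almost surely, these two multiplicities agree for every pair. Assume this for all smaller types, and let $\tau_y=s$. The apparent types of $(y,y)$ are at least $s$, so $\|h_y\|^2\le\lambda_s^2+2\varepsilon^2$ and $\|z_y\|\le\sqrt2$. Every $y'$ has $\|\varepsilon z_{y'}\|\le1$, so
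$$|\langle h_y,h_{y'}\rangle-\lambda_s\lambda_{\tau_{y'}}|\le\sqrt2\,\varepsilon<\Delta/2 .$$
Since also $2\varepsilon^2<\Delta/2$, every pair containing $y$ has its true types as its apparent types. For every pair, therefore, the apparent multiplicity of $s$ is at least the true one. Their averages agree, so they are almost surely equal. This completes the induction.

Thus all $\langle z_y,z_{y'}\rangle$ lie in $\Lambda$, and in the original scale $P_\nu=\mathcal P[Q_Y]$. Injectivity of (4) gives $\mathbb EQ_Y=Q$. ∎

## 5. A Computation Written in Overlaps

Fix an effectively closed $K\subseteq[0,1]^D$, and write $\mathbb N=\{0,1,\dots\}$. A *tape* is a sequence $\omega=(\omega_j)_{j\in\mathbb N}$ of symbols in $\{0,1\}^D$ with $\omega_0=0$. It represents the point $t(\omega)=\sum_j2^{-j}\omega_j$, and every point of the cube is represented.

### 5.1 A reversible machine

There is an algorithm that reads $\omega$ and halts exactly when $t(\omega)\notin K$. It lists the balls that exhaust the complement of $K$, and waits until one of them contains the closed dyadic cube given by a prefix of $\omega$.

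By Minsky's simulation of Turing machines [5], this algorithm can be run by a deterministic machine with finitely many states and finitely many counters $\mathbf n=(n_1,n_2,\dots)$. We use $n_1$ as the position on the read-only tape. Each rule has a fixed source state, target state and displacement, and changes at most one counter by one. Whether it applies depends on the symbol $\omega_{n_1}$ and on the set $Z(\mathbf n)=\{i:n_i=0\}$. No rule leaves the halting state. By inserting idle states we arrange that at most two rules enter each state, and we number them $\ell=1,2$.

We make the machine injective by recording its history, following Bennett and Morita [6]. Add two counters $a,h$ and two copies $\bar p,\hat p$ of each state $p$, with these moves:

1. $(p,\mathbf n,0,h)\to(\bar p',\mathbf n',\ell,h)$ when the original rule numbered $\ell$ takes $(p,\mathbf n)$ to $(p',\mathbf n')$.
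2. $(\bar p,\mathbf n,a,h)\to(\bar p,\mathbf n,a+2,h-1)$ if $a,h\ge1$.
3. $(\bar p,\mathbf n,a,0)\to(\hat p,\mathbf n,a,0)$.
4. $(\hat p,\mathbf n,a,h)\to(\hat p,\mathbf n,a-1,h+1)$ if $a\ge1$.
5. $(\hat p,\mathbf n,0,h)\to(p,\mathbf n,0,h)$.

One round performs an original step and replaces $h$ by $2h+\ell$. Each move is injective, and their images are disjoint. Indeed, moves 1 and 2 end with $a\in\{1,2\}$ and $a\ge3$ respectively, while moves 3 and 4 end with $h=0$ and $h\ge1$.

From now on $\mathbf n\in\mathbb N^k$ includes the new counters, and $\Sigma$ is the enlarged set of states. Let $c_0$ be the configuration with the barred initial state and all counters zero. The moves define a partial map $F_\omega$ on configurations $c=(p,\mathbf n)\in\Sigma\times\mathbb N^k$, with three properties:

- **(a)** Whether $F_\omega c$ is defined, its state, and the displacement $v$ of the counters depend only on $p$, $Z(\mathbf n)$ and $\omega_{n_1}$. Always $|v|_1\le3$.
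- **(b)** $F_\omega$ is injective, has no cycles of length one or two, and is undefined in the halting state. Its image omits $c_0$.
- **(c)** The orbit of $c_0$ reaches the halting state if and only if $t(\omega)\notin K$.

### 5.2 Halting as a loss of positivity

We define a symmetric matrix $J_\omega$ on configurations, in the spirit of a clock Hamiltonian [7]. Its diagonal entry is 1 at $c_0$ and at halting configurations, and 5 elsewhere. Its entry between $c$ and $F_\omega c$ is $-2$. All other entries vanish.

**Lemma 4.** *If $t(\omega)\notin K$, then $J_\omega$ is not positive semidefinite. If $t(\omega)\in K$, then $J_\omega(c,c')=\mathbb Ef_cf_{c'}$ for centered random variables with $|f_c|\le3$.*

*Proof.* Suppose the orbit $c_0,\dots,c_r$ ends in the halting state. The vector with entries $u_j=2^{-j}$ at $c_j$ and zero elsewhere satisfies
$$u^{\mathsf T}J_\omega u=\sum_{j=0}^{r-1}(u_j-2u_{j+1})^2-3u_r^2=-3\cdot4^{-r}<0 .$$

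Now suppose the orbit never halts. Take fair signs $\chi_c^{\rm in},\chi_c^{\rm out}$, independent except for the identifications $\chi_c^{\rm out}=\chi^{\rm in}_{F_\omega c}$. Set
$$f_c=\begin{cases}\chi_c^{\rm out},&c=c_0,\\ \chi_c^{\rm out}-2\chi_c^{\rm in},&c\ne c_0\text{ on the orbit of }c_0,\\ -\chi_c^{\rm in},&c\text{ halting},\\ 2\chi_c^{\rm out}-\chi_c^{\rm in},&\text{otherwise.}\end{cases}$$
By (b), no move joins the orbit to its complement. Each move therefore contributes covariance $-2$, and the variances are as required. ∎

### 5.3 The target distributions

Set $L=1000$ and $\gamma=L^{-k-1}$. A *model point* is a triple $x=(p,\mathbf n,\zeta)$, consisting of a configuration $c=(p,\mathbf n)$ and a sign $\zeta$. Its weight is
$$w_x=w_0\,2^{-|\mathbf n|_1},\qquad w_0=\bigl(2^{k+1}|\Sigma|\bigr)^{-1}.$$
These weights sum to 1. The *class* of $x$ is $(p,\zeta,\mathbf n\bmod L)$. Its *type* consists of its class, its zero set $Z(\mathbf n)$ and its symbol $\omega_{n_1}$. We prescribe the inner products
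$$\Gamma_\omega(x,x')=\prod_{i=1}^k\Bigl(1-\frac{|n_i-n_i'|}{L}\Bigr)_++\gamma\,\zeta\zeta'J_\omega(c,c').\tag{5}$$
By (a), this value is determined by the two types and the displacement $\mathbf n'-\mathbf n$.

As $\omega$ varies, only finitely many types and values occur. These are the sets $T$ and $\Lambda$ used in (4), where we also require $\varepsilon(L^k+1)\le0.09$. Let $Q_\omega$ be the law of the two types and of $\Gamma_\omega(x,x')$ for two independent model points, and put
$$P_\omega=\mathcal P[Q_\omega].$$
This distribution is defined whether or not (5) is positive semidefinite. It counts all configurations, so finding it does not require running the machine.

In particular, $P_\omega$ is rational and computable when $\omega$ is given by a finite list of nonzero symbols. Only finitely many displacements give a nonzero value in (5). For each displacement and pair of types, the admissible $\mathbf n$ form a product of eventually periodic sets, over which the weights sum as geometric series. The weight of the value 0 is the remainder of $m_sm_{s'}$.

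Such tapes are dense, and $P_\omega$ depends continuously on $\omega$. The affine hull of all $P_\omega$ is therefore rational. **We take $\mathcal A$ to be the slice of probability distributions in this affine hull.** We also define
$$\pi(P)=\frac1{\kappa(1-\kappa)}\sum_{s\in T}P(\{-\theta\lambda_s\})\,\operatorname{symbol}(s).$$
The model points with $n_1=j$ have total weight $2^{-j-1}$, so
$$\pi(P_\omega)=t(\omega).\tag{6}$$

**Lemma 5.** *If $t(\omega)\in K$, then $P_\omega\in\mathcal E_\beta$.*

*Proof.* Take the $f_c$ of Lemma 4 and further independent fair signs $\chi_{\mathbf j}$, $\mathbf j\in\mathbb N^k$. The centered variables
$$z_x=L^{-k/2}\sum_{\mathbf j\in\mathbf n+\{0,\dots,L-1\}^k}\chi_{\mathbf j}+\zeta\sqrt\gamma\,f_c$$
have covariance $\Gamma_\omega$ and satisfy $|z_x|\le L^k+1$. Apply Lemma 1 to the profiles $\sqrt\theta\,(\lambda_{\operatorname{type}(x)}+\varepsilon z_x)$, with weights $(1-\kappa)w_x$, together with the constant profile $-\sqrt\theta$, with weight $\kappa$. All are bounded by $\sqrt\theta<b$, and their overlap law is (4). ∎

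## 6. Rigidity

We now show that no system, however it is built, can avoid the computation.

**Lemma 6.** *Let $P\in\mathcal A\cap\mathcal H$, and write $P=\mathbb EP_\nu$ as in Lemma 2. Then $\pi(P_\nu)\in K$ almost surely.*

The proof occupies Sections 6.1 to 6.3. We have $P=\mathcal P[Q]$ for a distribution $Q$ in the affine hull of the $Q_\omega$. Lemma 3 gives a random labelled family $Y$ with $\mathbb EQ_Y=Q$. We use the following observation finitely many times.

**(∗)** An affine function of the table that vanishes at every $Q_\omega$, and is almost surely nonnegative at $Q_Y$, vanishes almost surely at $Q_Y$.

Apply (∗) first to each entry that vanishes in every $Q_\omega$. It follows that every pair in $Y$, including each diagonal pair, is *modelled*: it has the same types and inner product as some pair of model points on some tape. At this stage, different pairs may be modelled on different tapes.

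### 6.1 Existence and uniqueness of neighbors

Distinct model points in one class have $\Gamma_\omega=0$. Hence each $y\in Y$ either has $z_y=0$, or has the squared norm in $[1,1+5\gamma]$ that belongs to its type. In the second case we call $y$ *proper*.

Two proper points in one class are either orthogonal or modelled by a diagonal pair. In the latter case they have the same type and the same vector, so they coincide. Distinct proper points in one class thus have vectors at distance at least $\sqrt2$.

For $v\in\mathbb Z^k$ with $|v|_1\le3$, call an ordered pair a *$v$-link* if its residues differ by $v$ modulo $L$ and its inner product exceeds $1/2$. A model pair is a $v$-link exactly when its displacement is $v$, since any other displacement with the same residues gives $\Gamma_\omega\le3/L$.

A link in $Y$ therefore has proper endpoints and inner product at least $1-3/L-5\gamma$. Its squared length is at most $6/L+20\gamma<0.01$. The triangle inequality gives:

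**(U)** Two proper points of $Y$ in one class that are joined by a chain of at most ten links coincide.

Next let $v\in\{0,e_1,\dots,e_k\}$, where the $e_i$ are the unit vectors. Let $C$ and $C'$ be classes whose residues differ by $v$. If $v=0$, put $C''=C'$. If $v=e_i$, let $C''$ be the part of $C'$ whose zero set omits $i$. In every model, the $v$-links match $C$ bijectively with $C''$ and multiply the weight by $\varrho=2^{-|v|_1}$.

In $Y$, the $v$-links from $C$ to $C'$ end in $C''$, because they are modelled. By (U) they form a partial matching. Consider
$$\Psi=\varrho^2\sum_{\text{proper }y\in C}w_y^2+\sum_{\text{proper }y'\in C''}w_{y'}^2-2\varrho\sum_{\text{links }(y,y')\in C\times C''}w_yw_{y'}.$$
This is a linear function of the table. For example, the first sum is the weight of the pairs in $C\times C$ whose inner product exceeds $1/2$. It vanishes at every $Q_\omega$.

On $Y$, it equals the sum of $(\varrho w_y-w_{y'})^2$ over the links, plus a positive term for each unmatched proper point. By (∗), $\Psi=0$. **Every proper point of $C$ thus has exactly one $v$-link into $C'$, and this link multiplies the weight by $\varrho$.**

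### 6.2 Recovering the lattice and the tape

For proper $y$, let $H_iy$ be its $e_i$-linked neighbor with the same state and sign. Let $R_{p,\zeta}y$ be its $0$-linked neighbor with state $p$ and sign $\zeta$. By (U), the maps $H_i$ are injective, commute with one another, and commute with every $R_{p,\zeta}$. Each of these assertions compares two points in one class that are joined by at most four links.

The type of the model point $(p,\mathbf 0,\zeta)$ does not depend on the tape, and no other model point has it. Let $\hat m$ be the total weight of this type in $Y$. Both $\hat m$ and $\hat m^2$ are sums of entries of $Q_Y$. Applying (∗) to $(\hat m-w_0)^2$ gives $\hat m=w_0$.

All pairs of this type are modelled by a diagonal pair. So $Y$ contains exactly one point $o_{p,\zeta}$ of this type, and it is proper. A $0$-link preserves the zero set, so $R_{p',\zeta'}o_{p,\zeta}=o_{p',\zeta'}$. Define
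$$\phi(p,\mathbf n,\zeta)=H_1^{n_1}\cdots H_k^{n_k}\,o_{p,\zeta}.$$

An $e_i$-link halves the weight, and changes the zero set only by removing $i$ if it is present. Thus $\phi(x)$ has the class, zero set and weight of $x$.

The map $\phi$ is injective. If two values coincide, they have the same state and sign, and we may cancel their common factors $H_i$. The remaining exponent vectors have disjoint supports and equal zero sets, so both vanish. The image of $\phi$ therefore has total weight 1, and is all of $Y$.

Links with $v=0$ or $v=e_i$, $i\ne1$, preserve the symbol. The symbol of $\phi(p,\mathbf n,\zeta)$ consequently depends only on $n_1$, and defines a tape $\omega$. For this tape, $\phi$ preserves types and weights. Since $\pi$ depends only on the weights of the types, (6) gives
$$\pi(P_\nu)=t(\omega).\tag{7}$$

### 6.3 Recovering the computation

We claim that $(\phi(x),\phi(x'))$ is a $v$-link if and only if $\mathbf n'-\mathbf n=v$.

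If $\mathbf n'-\mathbf n=v$, the two points are joined by at most three unit steps and one $0$-link. Their distance is below $0.4$, so their inner product exceeds $1/2$.

Conversely, suppose they form a $v$-link, and split $v=v^+-v^-$ into its positive and negative parts. The points $\phi(p',\mathbf n+v^+,\zeta')$ and $\phi(p',\mathbf n'+v^-,\zeta')$ lie in one class and are joined by at most five links. By (U) and injectivity, $\mathbf n'-\mathbf n=v$.

Now set
$$\hat f_c=\frac{z_{\phi(c,+)}-z_{\phi(c,-)}}{2\sqrt\gamma}.$$
The quantity $4\gamma\langle\hat f_c,\hat f_{c'}\rangle$ is a signed sum of four inner products in $Y$.

If $|\mathbf n-\mathbf n'|_1\le3$, all four pairs are links. Each is modelled by a pair with the same types and the same displacement, so its inner product is given by (5). Hence $\langle\hat f_c,\hat f_{c'}\rangle=J_\omega(c,c')$. In particular $\|\hat f_c\|^2\le5$.

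If $|\mathbf n-\mathbf n'|_1>3$, none of the four pairs is a link. The pairs that model them then have no $J$ term in (5), so all four inner products are integer multiples of $L^{-k}$. By Cauchy–Schwarz, their signed sum has modulus at most $20\gamma<L^{-k}$. Hence $\langle\hat f_c,\hat f_{c'}\rangle=0=J_\omega(c,c')$.

Thus $J_\omega$ is a Gram matrix. Lemma 4 gives $t(\omega)\in K$, and (7) proves Lemma 6. ∎

### 6.4 Proof of the theorems

Lemma 5 and (6) give $K\subseteq\pi(\mathcal A\cap\mathcal E_\beta)$. If $P\in\mathcal A\cap\mathcal I$, then $P_\nu=P$ by Lemma 2, so $\pi(P)\in K$ by Lemma 6. If $P\in\mathcal A\cap\mathcal H$, then $\pi(P)=\mathbb E\pi(P_\nu)$ lies in the compact set $\operatorname{conv}K$. All of that set is attained, because $\mathcal A\cap\mathcal H$ is convex. Together with Section 3.3, this proves Theorem 1. ∎

For Theorem 2, take $D=1$ and the effectively closed set
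$$K=\{0\}\cup\{2^{-n}: n\ge1,\ \text{the $n$th Turing machine runs forever}\}.$$
Let $P_n=P_\omega$ for the tape with a single 1, at position $n$. These distributions are rational, computable from $n$, and supported on one finite set. If the $n$th machine runs forever, then $P_n\in\mathcal E_\beta$ by Lemma 5.

Conversely, suppose $P_n\in\mathcal H$, and let $\hat m_s$ be the weight of type $s$ in the random family $Y$. From $\mathbb EQ_Y=Q_\omega$ we obtain
$$\mathbb E\hat m_s=m_s,\qquad \mathbb E\hat m_s^2=\sum_gQ_\omega(s,s,g)=m_s^2 .$$
So $\hat m_s=m_s$ almost surely, and $\pi(P_\nu)=2^{-n}$. By Lemma 6 this point lies in $K$, so the machine runs forever. The $\Pi^0_1$ upper bound for $\mathcal I$ is (3). ∎

## 7. Conclusion and Discussion

At zero temperature, trees suffice to design any nonnegative overlap distribution. With negative overlaps, a $P(q)$ with finitely many peaks can force infinitely many pure states arranged as a lattice, and no algorithm can tell whether a design exists.

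Theorem 1 also rules out finite algebraic descriptions. Take $K=\{(t,t^2):t=0\text{ or }t=2^{-n},\ n\ge1\}$. Neither $K$ nor its convex hull is semialgebraic. By the Tarski–Seidenberg theorem, the members of $\mathcal E_\beta$, $\mathcal I$ or $\mathcal H$ on the corresponding finite set $S$ cannot be described by finitely many polynomial or semidefinite constraints, even with auxiliary variables.

Likewise, take $K=[0,t]$, where $t\in[0,1]$ is an uncomputable limit of a decreasing computable sequence of rationals. The maximum of a rational linear objective over the attainable distributions in a slice is then uncomputable.

These results concern exact attainment in the thermodynamic limit. By (3), the distance from a rational distribution to $\mathcal I$ can be computed to any given accuracy. The sets $S$ are very large, and we do not know how few overlap values suffice. Our examples also lie outside the class of systems obeying the Ghirlanda–Guerra identities, where Talagrand's positivity principle excludes negative overlaps [8].

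### Relation to Other Problems

- *Designed overlap distributions.* The model and the proposal to prescribe $P(q)$ through patterns are due to Shen, Xu and Nussinov [2]. Guislain and Bertin [9] obtain a broad class of prescribed overlap distributions in driven mean-field models. Both works give constructions. We know of no earlier universality or undecidability result for the set of attainable overlap distributions.

- *The distance problem.* Aldous, Blanc and Curien [3] ask which laws describe the distance between two independent points of a metric space. They realize every finitely supported law with an atom at zero by a tree. Theorem 2 shows that the finitely supported case becomes undecidable for limits of normalized Hamming distances.

- *Codes and pair correlations.* By (2), $\mathcal I$ is the set of limiting distance distributions of binary codes, in the variable $q=1-2d/N$. The positivity conditions of Schoenberg, Delsarte and Schrijver [10] are classical necessary conditions on spherical and binary codes. In this limit, no finite semidefinite system of such conditions can be sufficient on the set $S$ above. Kuna, Lebowitz and Speer [11] give criteria for the related realizability problem for point processes.

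- *Lattice marginals.* The closest results in form concern translation-invariant measures in two or more dimensions. Chazottes, Gambaudo, Hochman and Ugalde [12] obtain computable convex sets as rational images of faces of sets of marginals, and the statement of Theorem 1 is modelled on theirs. Wang and Navascués [13] prove that nearest-neighbor marginals need not form a semialgebraic set and that the associated energy problem is undecidable. In those problems the lattice and the alphabet are supplied in advance. Here both must be recovered from the law of one scalar.

- *Graph limits and metric embeddings.* Forcing a structure by making nonnegative expressions vanish, as in (∗), is familiar from finitely forcible graphons [14]. Hatami and Norin [15] prove undecidability for linear inequalities among subgraph densities, and Lebedeva and Petrunin [16] prove it for embedding finite metrics in CAT(0) spaces. Their inputs involve many-point statistics or a whole distance matrix, whereas ours involve only two independent replicas.
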